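\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\speedup}{\mathsf{speedup}}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Optimal Speed-Up for\\ Exhaustive Search without Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treasure lies in box $x$ of an infinite list, and $k$ searchers look for it, each opening one box per step. The searchers know $k$, run the same program with independent random coins, and do not communicate. Their \emph{speed-up} is the lower limit, as $x\to\infty$, of $x$ divided by the expected time to find the treasure. Fraigniaud, Korman and Rodeh proved that the best possible speed-up is $(k+1)^2/(4k)$ for every $k\ge 1$. We give a short, self-contained proof of both halves of their theorem. That no algorithm does better follows from a harmonic sum and one application of the Cauchy--Schwarz inequality. That their algorithm attains the bound follows from Bernoulli's inequality and a telescoping sum.
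\end{abstract}

\section{Introduction}

Large exhaustive searches, such as those run by volunteer computing projects, are spread over machines that may disappear at any moment. If the candidates are divided among the machines in advance, then one crash can leave the solution unexamined forever. A \emph{non-coordinating} algorithm avoids this danger by giving all machines the same randomized program and letting them work independently. Some candidates are then examined more than once, and one would like to know how much time this wastes.

Fraigniaud, Korman and Rodeh \cite{FKR16} answered this question for the \emph{treasure-hunt} problem. Here the candidates are boxes numbered $1,2,\ldots$, and an adversary chooses the box $x$ that holds a treasure. One searcher going through the list in order needs $x$ steps. An algorithm for $k$ searchers is therefore judged by
\[
\speedup(k,x)=\frac{x}{\E[F_x]}
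\qquad\text{and}\qquad
\speedup(k)=\liminf_{x\to\infty}\speedup(k,x),
\]
where $F_x$ is the time at which a treasure in box $x$ is found. The \emph{non-coordination ratio} $\rho(k)$ is the best speed-up without coordination divided by the best speed-up with it, the latter being~$k$.

The main theorem of \cite{FKR16} determines $\rho(k)$ exactly. Its proof passes through an optimization problem over a space of functions, and that paper ends by asking for simpler proofs.

\subsection{Our results}

We give a new proof of the main theorem of \cite{FKR16}: for every integer $k\ge1$, the largest speed-up of a non-coordinating algorithm with $k$ searchers is
\[
c_k=\frac{(k+1)^2}{4k},
\qquad\text{and hence}\qquad
\rho(k)=\frac14\left(1+\frac1k\right)^2 .
\]
This speed-up is attained by the following algorithm, also from \cite{FKR16}.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\For{phase $i=1,2,\ldots$}
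\State{Do twice: open a uniformly random box among those in $\{1,\ldots,(k+1)i\}$ that this searcher has not yet opened.}
\EndFor
\end{algorithmic}
\caption{the program run by each of the $k$ searchers \cite{FKR16}}
\label{alg}
\end{algorithm}

Each half of the theorem follows from an inequality that involves no limit. Theorem~\ref{thm:alg} shows that Algorithm~\ref{alg} satisfies, for every box $x$,
\[
\speedup(k,x)\ \ge\ c_k\cdot\frac{x}{x+k}.
\]
Theorem~\ref{thm:opt} shows that every non-coordinating algorithm satisfies, for every $n$,
\[
\sum_{x=1}^n\frac{\speedup(k,x)}{x}\ \le\ c_k\sum_{x=1}^n\frac1x .
\]

The second half was the difficult one, and the idea that shortens it is to look at the \emph{reciprocal} of the time at which one searcher first opens a box. A searcher opens different boxes at different times, so the reciprocals for any $n$ boxes add up to at most $1+\frac12+\cdots+\frac1n$. This is all we use about how boxes compete for time. What remains is an inequality about a single random variable, and Cauchy--Schwarz gives it with exactly the constant $c_k$.

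\subsection{Related work}

To prove optimality, Fraigniaud, Korman and Rodeh \cite{FKR16} consider the probability that box $x$ is still unopened at time $t$, and approximate it by a continuous function of $x$ and $t$. For each $t$ they find the function of $x$ that minimizes a weighted cost, using a lemma proved in turn for two points, finite sets, countable sets and a half-line. They then estimate the resulting double integral for a family of weights and pass to a limit. Korman and Rodeh \cite{KR16,KR17} extended this method to randomly placed treasures, and gave in \cite{KR17} a more concise, measure-theoretic proof of the minimization lemma. The proof below needs no continuous approximation, no minimizing function and no double integral.

Algorithm~\ref{alg} is analyzed in \cite{FKR16} through the asymptotics of the Gamma function. In \cite{KR17}, a separate lemma on the products $\prod_i i/(i+\phi)$ leads to the bound $\E[F_x]\le x/c_k+10$. We start from the same one-phase recurrence as \cite{FKR16}, but sum it without solving it. This also lowers the additive term from $10$ to $k/c_k<4$. The later journal article \cite{FKR19} treats both Bayesian and linear search. Its full text was not available to us, so our comparison is with \cite{FKR16,KR16,KR17}.

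The individual tools we use are known. Averaging over the boxes with weights $1/x$ is suggested in \cite{FKR16}, where the divergence of these weights has to be worked around. Bounding the sum of reciprocal guessing times by a harmonic number, in combination with H\"older's inequality, is the method behind Ar{\i}kan's inequality for a single guesser \cite{Arikan}. Applying Cauchy--Schwarz to a quantile function is a classical way to bound expected order statistics \cite{Moriguti}, and is the usual route to the bound of Gumbel \cite{Gumbel} and of Hartley and David \cite{HD} on the expected maximum. Our telescoping sum is the one that proves Raabe's convergence test. The contribution here is to see that together these tools give the exact speed-up.

\subsection{Terminology}

Time steps are numbered $1,2,\ldots$, and each searcher opens one box per step. In a non-coordinating algorithm, the $k$ searchers run the same program, use independent randomness, and exchange no information. The program may depend on $k$ and is otherwise arbitrary. In particular, it may open a box several times or never. We use the convention $1/\infty=0$, and write $H_n=\sum_{j=1}^n 1/j$.

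\section{From Algorithms to Visit Times}

Until the treasure is found, a searcher sees only empty boxes. We may therefore run its program forever on a list in which all boxes are empty, and let $T_x\in\{1,2,\ldots,\infty\}$ be the first time it opens box $x$. We need two observations about these \emph{visit times}.

\begin{itemize}
\item In a non-coordinating algorithm, $F_x$ is distributed as the minimum of $k$ independent copies of~$T_x$.

\item In every run, the finite values among $T_1,\ldots,T_n$ are distinct positive integers, so their reciprocals sum to at most $H_n$. Taking expectations,
\begin{equation}\label{eq:harmonic}
\sum_{x=1}^n \E[1/T_x]\ \le\ H_n .
\end{equation}
\end{itemize}

\noindent Since $H_n\to\infty$, a bound of this shape on the times $F_x$ limits the speed-up.

\begin{claim}\label{claim:avg}
If $\sum_{x=1}^n 1/\E[F_x]\le C H_n$ for every $n$, then $\speedup(k)\le C$.
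\end{claim}

\begin{proof}
Let $c<\speedup(k)$. There is an $s$ such that $1/\E[F_x]\ge c/x$ for all $x>s$. Thus $c\,(H_n-H_s)\le CH_n$ for all $n>s$. Dividing by $H_n$ and letting $n\to\infty$ gives $c\le C$.
\end{proof}

\subsection{With Coordination, the Best Speed-Up is $k$}

As a warm-up, we check the denominator of $\rho(k)$. The later proofs do not depend on this.

\begin{theorem}\label{thm:coor}
The largest speed-up of $k$ searchers that may coordinate is $k$.
\end{theorem}

\begin{proof}
Opening the next $k$ boxes at each step gives $F_x=\lceil x/k\rceil$, and so speed-up $k$. Conversely, run any algorithm on empty boxes, and realize $F_x$ as the first time that some searcher opens box $x$. The $j$-th smallest of $F_1,\ldots,F_n$ is at least $j/k$. By Jensen's inequality, $\sum_{x=1}^n 1/\E[F_x]\le\sum_{x=1}^n\E[1/F_x]\le kH_n$, and Claim~\ref{claim:avg} applies.
\end{proof}

\section{Algorithm \ref{alg} Attains the Speed-Up $(k+1)^2/(4k)$}

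\begin{theorem}\label{thm:alg}
For all integers $k,x\ge1$, Algorithm~\ref{alg} with $k$ searchers satisfies
\[
\E[F_x]\ \le\ \frac{4k}{k+1}\left\lceil\frac{x}{k+1}\right\rceil\ \le\ \frac{x+k}{c_k}.
\]
In particular, its speed-up is at least $c_k$.
\end{theorem}

\begin{proof}
Let $m=\lceil x/(k+1)\rceil$ be the first phase in which box $x$ can be chosen. The second inequality holds because $m\le (x+k)/(k+1)$, so we prove the first. If $k=1$, then box $x$ is opened in phase $m$, and $F_x\le 2m$ as required.

Let $k\ge2$, and put $p_i=\Pr[F_x>2i]=\Pr[T_x>2i]^k$. Then $p_0=\cdots=p_{m-1}=1$. In phase $i$, a searcher opens a uniformly random pair out of $(k+1)i-2(i-1)=(k-1)i+2$ boxes. If $i\ge m$ and it has not yet opened box $x$, it thus misses that box with probability $(k-1)i/((k-1)i+2)$. Hence, for $i\ge m$, Bernoulli's inequality gives
\[
p_{i-1}=\left(1+\frac{2}{(k-1)i}\right)^{k}p_i\ \ge\ \left(1+\frac{2k}{(k-1)i}\right)p_i .
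\]
Multiply by $i$ and subtract $(i+1)p_i$ from both sides:
\[
i\,p_{i-1}-(i+1)\,p_i\ \ge\ \frac{k+1}{k-1}\,p_i .
\]
Summed over $i=m,\ldots,n$, the left side telescopes to $m-(n+1)p_n\le m$. Therefore $\sum_{i\ge m}p_i\le\frac{k-1}{k+1}\,m$, and
\[
\E[F_x]=\sum_{t\ge0}\Pr[F_x>t]\ \le\ 2\sum_{i\ge0}p_i\ \le\ 2\left(m+\frac{k-1}{k+1}\,m\right)=\frac{4k}{k+1}\,m. \qedhere
\]
\end{proof}

\section{No Non-Coordinating Algorithm Does Better}

\begin{theorem}\label{thm:opt}
For all integers $k,n\ge1$, every non-coordinating algorithm with $k$ searchers satisfies
\[
\sum_{x=1}^n\frac{1}{\E[F_x]}\ \le\ c_kH_n .
\]
In particular, its speed-up is at most $c_k$.
\end{theorem}

\noindent In view of \eqref{eq:harmonic}, it is enough to compare $1/\E[F_x]$ with $\E[1/T_x]$, one box at a time.

\begin{lemma}\label{lem:min}
Let $T$ be a random variable with values in $\{1,2,\ldots,\infty\}$, and let $F$ be the minimum of $k\ge1$ independent copies of $T$. Then $1/\E[F]\le c_k\,\E[1/T]$.
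\end{lemma}

\begin{proof}
We may assume that $\E[F]<\infty$, as otherwise the left side is $0$. Then $T$ is almost surely finite, because $\Pr[T=\infty]^k=\Pr[F=\infty]=0$. For $0<u<1$, let $q(u)$ be the least positive integer $t$ with $\Pr[T>t]\le u$. The function $q$ is non-increasing, and for an integer $t\ge 1$ we have $q(u)>t$ exactly when $u<\Pr[T>t]$.

So if $U_1,\ldots,U_k$ are independent and uniform on $(0,1)$, then $q(U_1),\ldots,q(U_k)$ are independent copies of $T$. Their minimum is $q(\max_j U_j)$, and $\max_j U_j$ has density $ku^{k-1}$. By the Cauchy--Schwarz inequality,
\[
\E[F]\cdot\E[1/T]
=\int_0^1 ku^{k-1}q(u)\,du\cdot\int_0^1\frac{du}{q(u)}
\ \ge\ \left(\int_0^1\sqrt{k}\,u^{(k-1)/2}\,du\right)^{2}
=\frac{4k}{(k+1)^2},
\]
which is $1/c_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:min} and \eqref{eq:harmonic},
\[
\sum_{x=1}^n\frac{1}{\E[F_x]}\ \le\ c_k\sum_{x=1}^n\E[1/T_x]\ \le\ c_kH_n .
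\]
Claim~\ref{claim:avg} now gives $\speedup(k)\le c_k$.
\end{proof}

By Theorems~\ref{thm:alg} and~\ref{thm:opt}, Algorithm~\ref{alg} has speed-up exactly $c_k$ and is optimal among non-coordinating algorithms. By Theorem~\ref{thm:coor}, $\rho(k)=c_k/k=\frac14(1+1/k)^2$ for every $k\ge1$.

\paragraph{Why the two bounds meet.}
This remark is only an explanation, and is not used above. The Cauchy--Schwarz step is an equality when $q(u)$ is proportional to $u^{-(k-1)/2}$. For $k\ge2$, this describes a real-valued visit time whose tail is proportional to $t^{-2/(k-1)}$. In a late phase $i$, Algorithm~\ref{alg} multiplies the tail of $T_x$ by about $1-\frac{2}{(k-1)i}$, which produces the same power law.

\section{Future Directions}

Inequality \eqref{eq:harmonic} merges the constraints of all time steps into one, and we have seen that this loses nothing for the asymptotic speed-up against an adversary. We have not treated a treasure placed according to a known distribution, as in \cite{KR16,KR17}. It would be interesting to know whether replacing $1/T_x$ by another decreasing function of $T_x$ gives equally short proofs of the sharp constants found there.

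\end{document}
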